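\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}
\title{The first kernel Fourier moment yields a sharp wave threshold for any common propagation speed in up to three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns scalar fields with even interaction kernels, an increasing coupling function and one propagation speed. A known threshold for wave instabilities was obtained by linearization and an expansion for large speeds. We prove that it is sharp at every speed in one, two and three dimensions. Below it no stationary pattern has an oscillatory instability. If the elements are of first order, linearly coupled, or linear and at least critically damped, then below it there is no bounded time-periodic motion of any amplitude. Above it traveling waves exist for suitable affine local dynamics. In four or more dimensions, or with two different speeds, the threshold can fail by an arbitrarily large factor.
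\end{abstract}

\section{Introduction}
Extended systems whose elements interact over a distance form stationary patterns, global oscillations and traveling waves. A basic task is to tell from the interaction which of these may occur~\cite{Cross,Coombes}. When signals need time to cross the system, the answer involves the propagation speed~\cite{HBW,AtayHutt,HuttAtay}. Hutt~\cite{Hutt} observed that the sign of the interaction function does not decide the question, and he proposed a classification based on the first kernel Fourier moment $\tilde K_1(k)$. For an interaction function $M$ and a speed $v$, this is the Fourier transform of $|x|M(x)/v$. According to that scheme, elements with damping $\gamma$ start to oscillate when the gain of the coupling reaches
\begin{equation}\label{eq:hutt}
S'_c=\frac{\gamma}{\kappa},\qquad \kappa=\sup_k\bigl(-\tilde K_1(k)\bigr).
\end{equation}
He pointed out that the local dynamics of the elements does not enter this value, and he left the classification in two and three dimensions for future work.

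Formula (\ref{eq:hutt}) rests on two approximations. The field is linearized about a uniform state, and only the first order in $1/v$ is kept. Hence its derivation says nothing about slow propagation, patterned states or large amplitudes. The rigorous results known to us do not fill this gap. Atay and Hutt~\cite{AtayHutt} exclude oscillatory bifurcations of a uniform state by a bound which has $\int|x||M(x)|\,dx/v$ in place of $\kappa$, and which therefore ignores all cancellations in the kernel. Normal forms describe the neighborhood of a given bifurcation point~\cite{Venkov,vanGils,Spek}, and further studies give sufficient conditions for stability~\cite{Veltz,Kao}. For finite symmetric networks, the energy of Cohen, Grossberg and Hopfield~\cite{CG,Hopfield} rules out oscillations in the absence of delay. Marcus and Westervelt~\cite{MW} examined the effect of one constant delay, and Ye, Michel and Wang~\cite{YMW} proved convergence when the product of this delay, the gain and the norm of the coupling matrix is less than one.

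To see why (\ref{eq:hutt}) may be better than its derivation, consider a wave with frequency $\omega$ and wavenumber $k$ on a line. The energy which the delayed coupling feeds into this wave is governed by
\[
-\int_{-\infty}^{\infty}M(x)\frac{\sin(\omega|x|/v)}{\omega}\cos(kx)\,dx
=\frac{v}{2\omega}\int_{k-\omega/v}^{k+\omega/v}\bigl(-\tilde K_1(k')\bigr)\,dk' .
\]
Thus all higher orders in $1/v$ together only average the first order, and they cannot raise its maximum. An identity of this kind holds up to dimension three and no further.

The present work shows that (\ref{eq:hutt}) is a sharp threshold of the full nonlinear field, at every speed, if the dimension is at most three and excitation and inhibition share their speed (Theorem~\ref{thm:main}). We assume even kernels and an increasing coupling function. Below the threshold, the speed has no influence on whether a stationary pattern is linearly unstable. For three classes of elements, which include neural fields with exponential or bi-exponential synapses, there are then no bounded time-periodic motions in the whole space. This excludes wave trains, standing waves, rigidly rotating spirals and breathers. Moreover the time derivative of every bounded spatially periodic solution tends to zero. Above the threshold there are traveling waves for suitable affine local dynamics. So the threshold is sharp among criteria that do not involve the local dynamics, while for a prescribed element waves may set in later. We also find the correct threshold for any dimension and two speeds, and we show that it may then be arbitrarily smaller than (\ref{eq:hutt}) (Theorem~\ref{thm:fail}). Finally, the nonlinear statement does not extend to underdamped elements with sigmoidal coupling (Theorem~\ref{thm:under}).

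Several tools are classical. Bounding the work of a linear feedback in the frequency domain goes back to Popov~\cite{Popov}, and our treatment of overdamped elements is a time-domain form of a multiplier of Zames and Falb~\cite{ZF}. The role of dimension three comes from the function $\sin|x|/|x|$ in Schoenberg's theory of radial positive definite functions~\cite{Schoenberg}. The use of local energy balances for solutions of infinite energy follows Gallay and Slijep\v{c}evi\'c~\cite{GS}, who treat partial differential equations without delay.

Section~\ref{sec:model} introduces the model and proves the main theorem. Section~\ref{sec:appl} applies it to uniform states and to specific kernels, and it examines the limits of its hypotheses. A summary follows, and the appendix constructs the waves of Theorem~\ref{thm:under}.

\section{The generic model}\label{sec:model}
We consider the model of~\cite{Hutt} on $\R^d$, with a mass $\mu\ge0$ and a damping $\gamma>0$:
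\begin{equation}\label{eq:field}
\mu V_{tt}+\gamma V_t+V=h(V)+I(x)+\J[S(V)],
\end{equation}
\[
\J[u](x,t)=\int_{\R^d}\Bigl(a_KK(y)\,u\bigl(x-y,t-\tfrac{|y|}{v_K}\bigr)-a_LL(y)\,u\bigl(x-y,t-\tfrac{|y|}{v_L}\bigr)\Bigr)dy .
\]
Here $K$ and $L$ are even probability densities with finite first moments, $a_K,a_L\ge0$ and $0<v_K,v_L\le\infty$. The kernels need not be bounded or radial. The local dynamics $h$ is $C^1$ and the input $I$ is bounded and measurable. The coupling function $S$ is $C^2$ with $S'>0$ and $s=\sup S'<\infty$. We put $M=a_KK-a_LL$ and $a=a_K+a_L$.

A \emph{bounded solution} is a bounded Borel function on $\R^d\times\R$ which is continuous in $t$ and solves (\ref{eq:field}) for $t>0$ with $V_t$ bounded there. No decay in space is required. For instance, if $h=0$ and $S$ is bounded, all bounded initial data that are continuous in $t$ give bounded solutions. A time-periodic solution is understood to be periodic for all $t\in\R$.

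It is convenient to collect displacements $y$ and delays $\tau$ in a signed measure $m$, defined by
\[
\int F\,dm=\int_{\R^d}\bigl(a_KK(y)F(y,|y|/v_K)-a_LL(y)F(y,|y|/v_L)\bigr)dy .
\]
Then $\J$ multiplies the mode $e^{\lambda t+ik\cdot x}$, $\re\lambda\ge0$, by
\[
G(\lambda,k)=\int e^{-\lambda\tau}\cos(k\cdot y)\,dm ,\qquad |G|\le a .
\]
The Fourier transform and the first kernel Fourier moment are $\tilde K_0(k)=G(0,k)$ and $\tilde K_1(k)=\int\tau\cos(k\cdot y)\,dm$. Besides $\kappa$ from (\ref{eq:hutt}) we need
\[
D(\omega,k)=\frac{\im G(i\omega,k)}{\omega}=-\int\frac{\sin\omega\tau}{\omega}\cos(k\cdot y)\,dm,
\qquad \kappa_*=\sup_{\omega,k}D(\omega,k),
\]
where $D(0,k)=-\tilde K_1(k)$. The function $D$ is uniformly continuous, it is even in $\omega$ and in $k$, and $|D|\le a/|\omega|$. Since $\tilde K_1$ vanishes at infinity, $0\le\kappa\le\kappa_*$.

Let $V_*(x)$ be a bounded stationary solution. A perturbation $e^{\lambda t}\phi(x)/S'(V_*)$ solves the linearized equation if $A(\lambda)\phi=0$, where
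\[
A(\lambda)=\frac{\mu\lambda^2+\gamma\lambda+1-h'(V_*)}{S'(V_*)}-G(\lambda,-i\nabla)
\]
is a bounded operator on $L^2(\R^d)$. The operator $A(0)$ is self-adjoint, and it depends neither on the speeds nor on $\mu$.

The global results concern the following classes of elements.
\begin{itemize}
\item[(A)] First order: $\mu=0$, with arbitrary $h$ and $S$.
\item[(B)] Linear coupling: $S$ is affine, with arbitrary $\mu$ and $h$.
\item[(C)] At least critical damping: $h$ is affine and $\gamma^2\ge4\mu(1-h')$, with arbitrary $S$.
\end{itemize}
For $\mu=1$ and $h=0$, class (C) means $\gamma\ge2$. This is the neural field with bi-exponential or alpha-function synapses.

\begin{theorem}\label{thm:main}
Let $d\le3$ and $v_K=v_L$.
\begin{itemize}
\item[(i)] Let $V_*$ be a bounded stationary solution with $\kappa\sup_xS'(V_*(x))<\gamma$. Then $A(\lambda)$ is invertible for all non-real $\lambda$ with $\re\lambda\ge0$. It fails to be invertible for some $\lambda>0$ if and only if $A(0)$ has negative spectrum.
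\item[(ii)] Let $s\kappa<\gamma$ and assume (A), (B) or (C). Then every bounded time-periodic solution is constant in time for almost all $x$. For every bounded solution there is a constant $C$ such that
\begin{equation}\label{eq:est}
\int_0^T\!\!\int\chi^2V_t^2\,dx\,dt\le C\int\bigl(\chi^2+T|\nabla\chi|^2\bigr)dx
\end{equation}
for all $T>0$ and all Lipschitz functions $\chi(x)$ with compact support. If the solution is periodic in $d$ independent spatial directions, then $V_t(x,t)\to0$ for almost all $x$. If in addition $\xi-h(\xi)$ is strictly increasing, every sequence $t_n\to\infty$ has a subsequence along which $V$ converges almost everywhere to a stationary solution.
\item[(iii)] Let $s\kappa>\gamma$. For every $\mu\ge0$ there is an affine $h$ such that (\ref{eq:field}) with $I=0$ has a traveling wave $V=\Phi(\omega t+k\cdot x)$, where $\omega>0$, $k\ne0$ and $\Phi$ is periodic and not constant. For all sufficiently small $\mu$ this $h$ can be taken to satisfy (C).
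\end{itemize}
For arbitrary $d$, $v_K$ and $v_L$, statements (i)--(iii) hold with $\kappa_*$ in place of $\kappa$.
\end{theorem}

By (iii), the constant in (ii) is optimal in each of the three classes. To read (\ref{eq:est}), take
\begin{equation}\label{eq:cut}
\chi(x)=\min\bigl\{1,(2-|x-z|/R)_+\bigr\}.
\end{equation}
Then the mean of $V_t^2$ over any ball of radius $R$ and the interval $[0,T]$ is at most $C(T^{-1}+R^{-2})$, with a new constant $C$. This also rules out irregular activity of positive space-time density. For $d\le2$ there are functions $\chi$ which equal one on a given ball and have arbitrarily small $\int|\nabla\chi|^2$. There the time average of $V_t^2$ tends to zero in $L^1$ on every bounded set.

We first show that $\kappa_*=\kappa$ under the hypotheses of the theorem. Afterwards we prove (i)--(iii) for $\kappa_*$.

\begin{lemma}\label{lem:sphere}
Let $d\le3$ and $v_K=v_L=v$, and let $P$ project $\R^3$ orthogonally onto $\R^d\subset\R^3$. Then
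\[
D(\omega,k)=-\frac1{4\pi}\int_{|n|=1}\tilde K_1\Bigl(k+\frac{\omega}{v}Pn\Bigr)\,dn ,
\]
where the integral runs over the unit sphere of $\R^3$. In particular $\kappa_*=\kappa$.
\end{lemma}
\begin{proof}
If $n$ is uniformly distributed on this sphere and $y\in\R^d$, then $Pn\cdot y=n\cdot y$ is uniformly distributed on $[-|y|,|y|]$. With $\tau=|y|/v$, the mean of $\cos((k+\omega Pn/v)\cdot y)$ therefore equals $\cos(k\cdot y)\sin(\omega\tau)/(\omega\tau)$. Multiply by $-\tau$ and integrate with respect to $m$.
\end{proof}

\paragraph{Stationary patterns: proof of (i).}
Fix $k$. The function $\im G(\lambda,k)-\kappa_*\im\lambda$ is harmonic in the open first quadrant, continuous on its closure and bounded above. It vanishes on the real half-axis and is non-positive on the imaginary half-axis. The Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{eq:PL}
\im G(\lambda,k)\le\kappa_*\im\lambda\qquad(\re\lambda\ge0,\ \im\lambda\ge0).
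\end{equation}
Put $\delta=\gamma/\sup S'(V_*)-\kappa_*>0$. Since $\im\lambda^2\ge0$ in this quadrant, we obtain
\[
\im\langle A(\lambda)\phi,\phi\rangle\ge\delta\,\im\lambda\,\langle\phi,\phi\rangle .
\]
By the Lax--Milgram lemma $A(\lambda)$ is invertible if $\im\lambda>0$. Complex conjugation covers $\im\lambda<0$.

Dividing (\ref{eq:PL}) by $\im\lambda$ and letting $\im\lambda\to0$, we find $\partial_\lambda G\le\kappa_*$ for real $\lambda>0$. Hence $A(\lambda)\ge A(0)+\delta\lambda$ as self-adjoint operators. If $A(0)\ge0$, then $A(\lambda)$ is invertible for all $\lambda>0$. Otherwise the lowest point of the spectrum of $A(\lambda)$ starts at a negative value, is continuous in $\lambda$ and tends to $+\infty$. So it vanishes at some $\lambda>0$. \qed

\paragraph{The energy of a single element.}
The next lemma shows that the elements of all three classes dissipate energy at the same rate $\gamma/s$. In class (C) this rate appears only after the output has been filtered.

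\begin{lemma}\label{lem:element}
Assume (A), (B) or (C), and let $V$ be a bounded solution. There are bounded functions $\psi$, $E$ and $\varepsilon$ of $(x,t)$ such that $\psi$ is uniformly Lipschitz in $t$, $w=\psi_t$ vanishes for $t<0$, $\sup_x\int_0^\infty|\varepsilon|\,dt<\infty$, and
\begin{equation}\label{eq:element}
E_t+\frac{\gamma}{s}\,w^2\le w\,\bigl(\J[\psi]+\varepsilon\bigr)\qquad(t>0).
\end{equation}
If $V$ is time-periodic, one may instead take $\varepsilon=0$ and $\psi,E$ periodic for all $t$. In that case $w(x,\cdot)=0$ implies that $V(x,\cdot)$ is constant.
\end{lemma}
\begin{proof}
Let $u=S(V)$, $\bar u(x,t)=u(x,\max\{t,0\})$ and $\varepsilon_0=\J[u-\bar u]$. Then
\[
|\varepsilon_0(x,t)|\le2\|u\|_\infty\,|m|(\{\tau>t\}).
\]
This bound tends to zero, and it is integrable over $t>0$ because the first moments are finite.

In cases (A) and (B) take $\psi=\bar u$, $\varepsilon=\varepsilon_0$ and
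\[
E=\tfrac12\mu sV_t^2+\int_0^V\bigl(\xi-h(\xi)-I\bigr)S'(\xi)\,d\xi .
\]
Multiplying (\ref{eq:field}) by $w=S'(V)V_t$ and using $V_tw\ge w^2/s$ gives (\ref{eq:element}).

In case (C) we may assume $\mu>0$. Write $V-h(V)-I=cV-I_1(x)$ and set
\[
\alpha=\tfrac12\bigl(\gamma+\sqrt{\gamma^2-4\mu c}\,\bigr),\qquad\beta=\mu/\alpha .
\]
Then $\alpha,\beta>0$, $\alpha+c\beta=\gamma$ and $\mu\partial_t^2+\gamma\partial_t+c=(1+\beta\partial_t)(\alpha\partial_t+c)$. Let $\psi$ solve $\beta\psi_t+\psi=\bar u$ with $\psi=u(x,0)$ for $t\le0$, and define $\varepsilon$ by
\begin{equation}\label{eq:reduced}
\alpha V_t+cV-I_1=\J[\psi]+\varepsilon .
\end{equation}
Applying $1+\beta\partial_t$ yields $\beta\varepsilon_t+\varepsilon=\varepsilon_0$. Hence $\varepsilon$ and $\varepsilon_t$ are bounded and integrable over $t>0$, uniformly in $x$. Since $\psi$ is an average of values of $u$, the function $Z=S^{-1}(\psi)$ is defined and bounded. Let
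\[
E=\frac{\alpha}{\beta}\int_Z^V\bigl(S(\xi)-\psi\bigr)d\xi+\int_0^Z(c\xi-I_1)S'(\xi)\,d\xi .
\]
From $S(V)-\psi=\beta w$ we get $E_t=\alpha wV_t-(\alpha/\beta)(V-Z)w+(cZ-I_1)w$, and so
\[
w\,(\alpha V_t+cV-I_1)-E_t=\frac{\gamma}{\beta}(V-Z)\,w .
\]
Moreover $\beta w=S(V)-S(Z)$ implies $(V-Z)w\ge\beta w^2/s$. With (\ref{eq:reduced}) this proves (\ref{eq:element}).

If $V$ is periodic in time, use $u$ in place of $\bar u$, and in case (C) take the periodic solution of $\beta\psi_t+\psi=u$. Then $\varepsilon$ is a periodic solution of $\beta\varepsilon_t+\varepsilon=0$ and vanishes. In all cases $w=0$ forces $u=\psi$ to be constant.
\end{proof}

\paragraph{The field below the threshold: proof of (ii).}
Now let $\delta=\gamma/s-\kappa_*>0$. We split the coupling into its instantaneous part and a remainder,
\begin{equation}\label{eq:split}
\J[\psi]=M*\psi+\mathcal Q\psi_t,\qquad
\mathcal Qf(x,t)=-\int\!\!\int_0^\tau f(x-y,t-\sigma)\,d\sigma\,dm .
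\end{equation}
The operator $\mathcal Q$ is a bounded Fourier multiplier in space and time, and the real part of its symbol is $D(\omega,k)$. By Plancherel's theorem
\begin{equation}\label{eq:planch}
\langle f,\mathcal Qf\rangle\le\kappa_*\langle f,f\rangle
\end{equation}
for real $f\in L^2(\R^d\times\R)$, and likewise over one period if $f$ is periodic in time. We also use
\begin{equation}\label{eq:comm}
\chi\J[f]-\J[\chi f]=\int\bigl(\chi(x)-\chi(x-y)\bigr)f(x-y,t-\tau)\,dm .
\end{equation}
Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R^d\times[0,T])$, and $|\cdot|_2$ refers to $L^2(\R^d)$. Constants $C$ do not depend on $\chi$ and $T$. Since $|\chi-\chi(\cdot-y)|_2\le|y|\,|\nabla\chi|_2$, the norm of (\ref{eq:comm}) is at most $C\|f\|_\infty\sqrt T\,|\nabla\chi|_2$.

\emph{The estimate.} Multiply (\ref{eq:element}) by $\chi^2$ and integrate. The terms with $E$ and $\varepsilon$ contribute at most $C|\chi|_2^2$. By (\ref{eq:split}) and (\ref{eq:comm}),
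\[
\langle\chi w,\chi\J[\psi]\rangle\le\langle\chi w,M*(\chi\psi)\rangle+\langle\chi w,\mathcal Q(\chi w)\rangle+C\sqrt T\,|\nabla\chi|_2\|\chi w\| .
\]
Since $M$ is even, the first term on the right is the increment of $\frac12\int\chi\psi\;M*(\chi\psi)\,dx$ between the times $0$ and $T$. It is at most $C|\chi|_2^2$. The operator $\mathcal Q$ involves only the past, and $w=0$ for $t<0$. Hence (\ref{eq:planch}) with $f=\chi w1_{[0,T]}$ bounds the second term by $\kappa_*\|\chi w\|^2$. Altogether
\[
\delta\|\chi w\|^2\le C|\chi|_2^2+C\sqrt T\,|\nabla\chi|_2\|\chi w\|,
\]
which gives (\ref{eq:est}) with $w$ in place of $V_t$.

Let $s_->0$ be the infimum of $S'$ on the range of $V$. In cases (A) and (B) we have $|w|\ge s_-|V_t|$, and (\ref{eq:est}) follows. In case (C) we have $S'(V)V_t=w+\beta w_t$, and an integration by parts gives
\[
s_-\|\chi V_t\|^2\le\langle\chi w,\chi(V_t-\beta V_{tt})\rangle+C|\chi|_2^2 .
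\]
By (\ref{eq:reduced}), $\alpha V_{tt}=-cV_t+\J[w]+\varepsilon_t$. By (\ref{eq:comm}), $\|\chi\J[w]\|\le a\|\chi w\|+C\sqrt T|\nabla\chi|_2$. Thus
\[
\|\chi V_t\|^2\le C\|\chi w\|\bigl(\|\chi V_t\|+\|\chi w\|+\sqrt T|\nabla\chi|_2\bigr)+C|\chi|_2^2 ,
\]
and (\ref{eq:est}) follows again.

\emph{Solutions periodic in time.} Let $T$ be the period and use the periodic version of Lemma~\ref{lem:element}. Put $b(x)=\|w(x,\cdot)\|_{L^2(0,T)}$, and let $\psi^\circ$ be $\psi$ minus its time average. Then $\|\psi^\circ(x,\cdot)\|_{L^2(0,T)}\le Tb(x)$. As $w$ has zero time average, we may replace $\J[\psi]$ by $\J[\psi^\circ]$ when we integrate (\ref{eq:element}) against $\chi^2$ over one period. All increments between $0$ and $T$ vanish, so (\ref{eq:split})--(\ref{eq:comm}) and Minkowski's inequality give
\[
\delta\,|\chi b|_2\le T\int\bigl|(\chi-\chi(\cdot-y))\,b(\cdot-y)\bigr|_2\,d|m| .
\]
Take $\chi$ from (\ref{eq:cut}), and let $B_R<\infty$ be the supremum of the $L^2$ norms of $b$ over all balls of radius $R$. The function $\chi-\chi(\cdot-y)$ is bounded by $\min\{1,|y|/R\}$. Its support is covered by $N_d$ balls of radius $R$, where $N_d$ depends only on $d$. Taking the supremum over the center $z$, we obtain
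\[
\delta B_R\le N_d\,T\,B_R\int\min\{1,|y|/R\}\,d|m| .
\]
The integral tends to zero as $R\to\infty$. Hence $B_R=0$ for large $R$, and $V$ is constant in time for almost all $x$.

\emph{Solutions periodic in space.} Insert (\ref{eq:cut}) into (\ref{eq:est}), divide by $R^d$, and let first $R$ and then $T$ tend to infinity. This shows that $V_t(x,\cdot)\in L^2(0,\infty)$ for almost all $x$. We have $\J[u]=\J[\bar u]+\varepsilon_0$, where $\J[\bar u]$ is Lipschitz in $t$, while $\varepsilon_0$ is square integrable in $t$ and tends to zero. A square integrable Lipschitz function tends to zero. If $\mu=0$, then $\gamma V_t-\varepsilon_0$ is Lipschitz in $t$ by (\ref{eq:field}), so $V_t\to0$. If $\mu>0$, then $V_t$ itself is Lipschitz and tends to zero. In that case $\mu V_{tt}-\varepsilon_0$ is Lipschitz as well, so that $V_t\to0$ forces $V_{tt}\to0$.

Dominated convergence now gives $\J[u]-M*u\to0$, and therefore
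\[
V-h(V)-I-M*S(V)\to0\qquad\text{for almost all }x .
\]
Given $t_n\to\infty$, pass to a subsequence along which $S(V)$ has a weak-$*$ limit $u_*$ in $L^\infty$. Then $M*S(V)\to M*u_*$ pointwise. If $\xi-h(\xi)$ is strictly increasing, $V$ converges almost everywhere to some $V_*$. Consequently $u_*=S(V_*)$, and $V_*$ is a stationary solution. \qed

\paragraph{The field above the threshold: proof of (iii).}
We look for $h(V)=(1-c)V+h_1$ and write $\theta=\omega t+k\cdot x$. The operator $\J$ multiplies $e^{in\theta}$ by $G_n=G(in\omega,nk)$.

Suppose first that $S$ is affine. By continuity $sD>\gamma$ at some point with $\omega>0$ and $k\ne0$. Increasing $\omega$, we reach $sD(\omega,k)=\gamma$. Then $\Phi=\cos\theta$ is a solution for $c=\mu\omega^2+s\re G_1$ and $h_1=-S(0)G_0$.

If $S$ is not affine, the wave has higher harmonics. We choose its frequency so that all of them are damped. The function
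\[
H(\omega)=\sup\{D(\omega',k):\ \omega'\ge\omega,\ k\in\R^d\},\qquad\omega\ge0,
\]
is continuous and non-increasing, with $H(0)=\kappa_*$ and $H(\infty)=0$. So it takes all but countably many values in $(0,\kappa_*)$ exactly once. The values of $S'$ fill a non-degenerate interval with supremum $s$. Hence we can choose $V_0$, with $s_0=S'(V_0)$, such that $\gamma/s_0\in(0,\kappa_*)$ and $H(\omega_*)=\gamma/s_0$ for exactly one $\omega_*>0$.

Since $H(2\omega_*/3)>\gamma/s_0$, there are $\omega_1\in[2\omega_*/3,\omega_*)$ and $k\ne0$ with $s_0D(\omega_1,k)>\gamma$. On the other hand $s_0H(2\omega_1)<\gamma$. For $c\in\R$ and $\omega\in[\omega_1,2\omega_1]$ put
\[
\Delta_n=-\mu n^2\omega^2+i\gamma n\omega+c-s_0G_n,\qquad
\im\Delta_n=n\omega\bigl(\gamma-s_0D(n\omega,nk)\bigr).
\]
Then $|\Delta_n|\ge\delta_1|n|$ for $|n|\ge2$, with $\delta_1>0$ independent of $c$ and $\omega$. Moreover $\im\Delta_1$ is negative at $\omega=\omega_1$ and positive at $\omega=2\omega_1$.

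For small $\eta>0$ set $\Phi=V_0+\eta(2\cos\theta+W)$. Here $W$ is real, continuous and $2\pi$-periodic, $\|W\|_\infty\le1$, and its Fourier coefficients $W_n$ vanish for $|n|\le1$. The remainder
\[
N(W)=\eta^{-1}\bigl(S(\Phi)-S(V_0)\bigr)-s_0(2\cos\theta+W)
\]
has size and Lipschitz constant $O(\eta)$ in the supremum norm. The non-zero harmonics of (\ref{eq:field}) read
\begin{equation}\label{eq:harm}
W_n=\frac{G_n}{\Delta_n}N(W)_n\quad(|n|\ge2),\qquad\qquad\Delta_1-G_1N(W)_1=0 .
\end{equation}
Since $|G_n/\Delta_n|\le a/(\delta_1|n|)$, these multipliers map $L^2$ boundedly into the continuous functions, and they depend continuously on $(c,\omega)$ in the operator norm. For small $\eta$ the contraction principle solves the first set of equations, with $W$ continuous in $(c,\omega)$.

The last equation in (\ref{eq:harm}) has the form $\Delta_1+O(\eta)=0$. Consider it on the rectangle $\omega_1\le\omega\le2\omega_1$, $|c|\le c_1$, where $c_1=4\mu\omega_1^2+s_0a+1$. For small $\eta$, the real part of its left side has opposite signs on the two edges $c=\pm c_1$, and the imaginary part has opposite signs on the other two edges. By the Poincar\'e--Miranda theorem it has a zero. The constant harmonic of (\ref{eq:field}) is satisfied by $h_1=cV_0-G_0S(\Phi)_0$.

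Thus $\Phi$ solves, in the sense of distributions, a linear ordinary differential equation with a continuous right side. So it is a classical solution, and its first harmonic is $\eta\ne0$. Finally, in both cases the bound on $c$ stays finite as $\mu\to0$, so that $4\mu c\le\gamma^2$ for small $\mu$. Together with Lemma~\ref{lem:sphere}, this completes the proof of Theorem~\ref{thm:main}. \qed

\section{Application to specific models}\label{sec:appl}
We begin with the situation for which the classification was proposed. Let $I$ be constant, let $V_0$ be a uniform stationary state, and put $s_0=S'(V_0)$ and $h_0=h'(V_0)$. The dispersion relation is
\begin{equation}\label{eq:disp}
\mu\lambda^2+\gamma\lambda+1-h_0=s_0G(\lambda,k).
\end{equation}
Here the threshold is also sharp for prescribed local dynamics, if the mass is left free.

\begin{corollary}\label{cor:class}
Let $d\le3$ and $v_K=v_L$, and let $V_0$ be below the stationary threshold, that is $s_0\sup\tilde K_0<1-h_0$. If $s_0\kappa<\gamma$, then for every $\mu\ge0$ equation (\ref{eq:disp}) has no root with $\re\lambda\ge0$. If $s_0\kappa>\gamma$, then for all large $\mu$ it has a root with $\re\lambda>0$, $\im\lambda\ne0$ and $k\ne0$.
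\end{corollary}
\begin{proof}
The operator $A(\lambda)$ is a Fourier multiplier with a continuous symbol, and $A(0)$ is positive and invertible. So the first claim follows from Theorem~\ref{thm:main}(i).

For the second claim choose $k\ne0$ with $\gamma+s_0\tilde K_1(k)<0$, and define $\Omega>0$ by $\Omega^2=1-h_0-s_0\tilde K_0(k)$. Put $\lambda=i\Omega\mu^{-1/2}+z/\mu$ with $\re z>0$. In the right half-plane $G=\tilde K_0-\lambda\tilde K_1+o(|\lambda|)$. Hence the difference of the two sides of (\ref{eq:disp}), multiplied by $\sqrt\mu$, converges locally uniformly in $z$ to $i\Omega\,(2z+\gamma+s_0\tilde K_1(k))$ as $\mu\to\infty$. This limit has a positive zero, and Hurwitz's theorem applies.
\end{proof}

A change of the time unit turns a large mass into $\mu=1$, damping $\gamma/\sqrt\mu$ and speed $v\sqrt\mu$. Thus the prediction of a non-stationary instability in~\cite{Hutt} is correct for large $v$ at fixed $\gamma v$. The prediction that the stationary instability comes first is correct at every speed. If $h(V)=(1-c)V$ with $c>sa$, the contraction principle shows that $V_0$ is the only bounded stationary solution. In the second case of the corollary such a field has no linearly stable stationary state at all.

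Next we ask which types of interaction can carry waves. For a common finite speed $v$ we have $\kappa=\kappa_1/v$, where $\kappa_1$ depends only on $M$. So Theorem~\ref{thm:main} identifies the critical speed
\[
v_c=\frac{s\kappa_1}{\gamma},\qquad\kappa_1=\sup_k\Bigl(-\int|y|M(y)\cos(k\cdot y)\,dy\Bigr).
\]
Statement (ii) applies for $v>v_c$, and statement (iii) applies for $v<v_c$.

\begin{corollary}
Let $d\le3$ and $M\ne0$. Then $v_c=0$ if and only if $|y|M(y)$ has a non-negative Fourier transform. This never happens if $d=1$ or if $M$ is bounded near the origin.
\end{corollary}
\begin{proof}
The first claim is the definition of $\kappa_1$. Suppose that the Fourier transform $F$ of $|y|M$ is non-negative. With a constant $c_d>0$,
\[
\eta^{-d}\int|y|M(y)e^{-|y|^2/\eta^2}dy=c_d\int F(k)e^{-\eta^2|k|^2/4}dk .
\]
As $\eta\to0$, the right side increases to $c_d\int F$. The left side is $O(\eta)$ if $M$ is bounded near the origin, and for $d=1$ it tends to zero by dominated convergence. In both cases $F=0$, and hence $M=0$.
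\end{proof}

On a line, therefore, every local excitation-lateral inhibition kernel has a positive critical speed, and so has every other non-zero kernel. In two and three dimensions there are singular exceptions, such as $M=e^{-|y|}/|y|$.

For the purely excitatory gamma kernel $K=|y|^{p-1}e^{-|y|/q}/(2q^p\Gamma(p))$ on a line, the moment computed in~\cite{Hutt} reads
\[
\tilde K_1(k)=\frac{a_Kpq}{v}\cos\bigl((p+1)\vartheta\bigr)\cos^{p+1}\vartheta,\qquad\vartheta=\arctan(kq).
\]
Its critical points satisfy $\sin((p+2)\vartheta)=0$, and its minimum lies at $\vartheta=\pi/(p+2)$. Hence
\[
v_c=\frac{s\,a_Kpq}{\gamma}\,\cos^{p+2}\Bigl(\frac{\pi}{p+2}\Bigr).
\]
The bound based on $\int|y||M|$ lacks the last factor, which equals $1/8$ for $p=1$ and tends to zero as $p\to0$. For pure excitation with $K=e^{-|y|}/8\pi$ in three dimensions we find $v\tilde K_1=a_K(3-|k|^2)/(1+|k|^2)^3$ and $\kappa_1=a_K/108$. This is $324$ times smaller than $\int|y||M|$.

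Now we turn to the hypotheses of Theorem~\ref{thm:main}. Both the restriction on the dimension and the common speed are necessary.

\begin{theorem}\label{thm:fail}
Let $v_K$ and $v_L$ be finite, and suppose that $v_K\ne v_L$ or $d\ge4$. For every $C>0$ there are kernels $K,L$ and weights $a_K,a_L$ with $\kappa_*>C\kappa$. Hence the traveling waves of Theorem~\ref{thm:main}(iii) occur with arbitrarily small $s\kappa/\gamma$.
\end{theorem}
\begin{proof}
Let $v_K\ne v_L$. Take $K=L$ smooth and supported in $1\le|y|\le2$, and take $a_K=v_K$ and $a_L=v_L$. Then $\tilde K_1=0$ and $\kappa=0$. For small $\omega>0$, $D(\omega,\cdot)$ is the Fourier transform of the non-zero test function
\[
-\frac{K(y)}{\omega}\Bigl(v_K\sin\frac{\omega|y|}{v_K}-v_L\sin\frac{\omega|y|}{v_L}\Bigr).
\]
This function vanishes at the origin, so $\int D(\omega,k)\,dk=0$. Hence $D$ is positive somewhere, and $\kappa_*>0$.

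Let $d\ge4$ and $v_K=v_L=v$. Both $\kappa$ and $\kappa_*$ are proportional to $1/v$, so we put $v=1$. With $g_R(r)=e^{-r^2/R^2}$ and large $R$, take the purely excitatory kernel
\[
M(y)=g_R(|y|)\,\frac{1-\sin|y|}{|y|}.
\]
The Gaussian has a positive Fourier transform, so
\[
-\tilde K_1(k)\le\Bigl|\int g_R(|y|)\sin|y|\;e^{ik\cdot y}\,dy\Bigr| .
\]
For $|k|\ge1/2$, the mean of $e^{ik\cdot y}$ over the sphere $|y|=r$ is $O(r^{-(d-1)/2})$, and the right side is $O(R^{(d+1)/2})$. Next, for integers $j\ge0$ and $|\xi|\ge1/2$, integrating by parts $j+1$ times gives
\begin{equation}\label{eq:parts}
\int_0^\infty r^jg_R(r)e^{i\xi r}dr=O(1),
\end{equation}
uniformly in $R$ and $\xi$. In polar coordinates this bounds the right side by $O(1)$ for $|k|\le1/2$. Thus $\kappa=O(R^{(d+1)/2})$. On the other hand, (\ref{eq:parts}) gives
\[
D(1,0)=|S^{d-1}|\int_0^\infty r^{d-2}g_R(r)(\sin^2r-\sin r)\,dr=c\,R^{d-1}+O(1)
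\]
with $c>0$. Since $d-1>(d+1)/2$, the claim follows.
\end{proof}

It remains to consider underdamped elements with a sigmoidal coupling, as in the simulation of~\cite{Hutt}. Statements (i) and (iii) and Corollary~\ref{cor:class} cover them, but (ii) does not. In fact (ii) is false as soon as the damping drops below the value in (C).

\begin{theorem}\label{thm:under}
Let $d=1$, $\mu=1$, $h=0$, $I=0$ and $0<\gamma<2$, and let $S$ be bounded. For every sufficiently large common speed $v$, including $v=\infty$, there is an even kernel $M_v$ for which (\ref{eq:field}) has a non-constant periodic traveling wave. The kernels $M_v$ are bounded uniformly in $v$. They are positive for $|y|<\pi$, negative for $\pi<|y|<2\pi$ and zero for $|y|>2\pi$. In particular $s\kappa\to0$ as $v\to\infty$.
\end{theorem}

The proof is given in the appendix. These kernels describe local excitation and lateral inhibition with a single change of sign, and the waves need no delay. For large $v$, Theorem~\ref{thm:main}(i) shows that no stationary state of the same field has an oscillatory instability.

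\section{Summary}
For even kernels, an increasing coupling function and one propagation speed, the first kernel Fourier moment marks the limit up to which waves can be excluded without reference to the local dynamics. This holds at every speed in up to three dimensions. It applies to the linear stability of all bounded stationary patterns, and for the element classes (A)--(C) it applies to bounded solutions of any amplitude. The reason is that the exact work of the delayed coupling is an average of its first-order approximation. With two speeds or in higher dimensions this is no longer true, and $\kappa_*$ takes the place of $\kappa$.

Some questions remain open. We have not examined the stability of the constructed waves. The estimate (\ref{eq:est}) is compatible with isolated moving fronts, and in three dimensions it does not show that a general bounded solution slows down on a fixed bounded set. Vectorial models such as the nonlocal Brusselator have no evident counterpart of Lemma~\ref{lem:element} and are not covered.

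\begin{appendix}
\section*{Appendix: Waves in fields of underdamped elements}
We prove Theorem~\ref{thm:under}. The kernels will have zero integral, and they may be multiplied by a positive constant. So we may assume $S(\pm\infty)=\pm1$. We first construct a wave for the sign function and $v=\infty$, and then we pass to $S$ and finite $v$.

Since $\gamma<2$, there are an odd integer $n\ge3$ and $\omega>0$ with
\[
\gamma^2<4(1-1/n)(1-n\omega^2).
\]
Let $T_\pm=\omega^2\partial_\theta^2\pm\gamma\omega\partial_\theta+1$ act on $2\pi$-periodic functions. Both operators are invertible. For $j\ge2$ we have $T_-\cos^j\theta=P_j(\theta)\cos^{j-2}\theta$, where
\[
P_j(\theta)=j(j-1)\omega^2\sin^2\theta+\gamma j\omega\sin\theta\cos\theta+(1-j\omega^2)\cos^2\theta .
\]
By our choice, the quadratic form $P_n$ is positive definite. Moreover $P_3(\pm\pi/2)=6\omega^2>0$. Hence for small $\zeta>0$ the bracket in
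\[
U_0=T_-(\cos^n\theta+\zeta\cos^3\theta)=\cos\theta\,\bigl[P_n(\theta)\cos^{n-3}\theta+\zeta P_3(\theta)\bigr]
\]
is positive everywhere. So $U_0$ has simple zeros at $\pm\pi/2$, and its sign is $\sigma(\theta)=\operatorname{sgn}\cos\theta$.

The product $T_+T_-$ contains only even derivatives. Therefore $T_+U_0=\sum b_j\cos j\theta$, with a sum over odd $j\le n$. The cosine coefficients $\sigma_j$ of $\sigma$ are non-zero for all odd $j$. Put $m_j=b_j/\sigma_j$, fix $C_0>(1+\sum|m_j|)/\pi$, and define for $|\rho|\le1$
\[
M^\rho(y)=\Bigl(2C_0+\frac{\rho\cos y+\sum m_j\cos jy}{\pi}\Bigr)1_{|y|<\pi}-C_0\,1_{|y|<2\pi}.
\]
This kernel has the required signs and zero integral. Convolution with it multiplies the first harmonic by $m_1+\rho$, multiplies the other odd harmonics $j\le n$ by $m_j$, and removes all remaining harmonics.

For $\Lambda>0$, the function $V=\Lambda U(\omega t+x)$ solves (\ref{eq:field}) with the kernel $\Lambda M^\rho$ if
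\begin{equation}\label{eq:fix}
U=F_v(S(\Lambda U),\rho),\qquad
F_v(u,\rho)=\int M^\rho(y)\,(T_+^{-1}u)\Bigl(\,\cdot-y-\frac{\omega|y|}{v}\Bigr)dy .
\end{equation}
The following properties hold uniformly for $\|u\|_\infty\le1$ and $|\rho|\le1$.
\begin{itemize}
\item $T_+^{-1}u$ is bounded in $W^{2,\infty}$. Hence so is $F_v$, and $F_v-F_\infty=O(1/v)$ in $C^1$.
\item $F_\infty(\cdot,\rho)$ is a bounded linear map from $L^1$ to $C^1$. Its values contain only odd harmonics, so they change sign under a shift by $\pi$.
\item $F_v$ is affine in $\rho$, $F_\infty(\sigma,0)=U_0$, and
\[
\partial_\rho F_\infty(\sigma,\rho)(\pi/2)=\frac{\sigma_1\gamma\omega}{(1-\omega^2)^2+\gamma^2\omega^2}\ne0 .
\]
\end{itemize}
For small $\delta>0$ consider the non-empty closed convex set of periodic functions
\[
\mathcal C=\bigl\{U:\ \|U-U_0\|_{C^1}\le\delta,\ \ U(\pi/2)=0,\ \ |U(-\pi/2)|\le\delta^2\bigr\}.
\]
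The constants implied below do not depend on $\delta$. Each $U\in\mathcal C$ has exactly two zeros per period, at $\pi/2$ and at $-\pi/2+O(\delta^2)$. Moreover $|U|$ is at least a fixed multiple of the distance to these zeros. So we can fix $\Lambda=\Lambda(\delta)$ such that $\|S(\Lambda U)-\sigma\|_{L^1}=O(\delta^2)$ on $\mathcal C$.

Let $v\ge\delta^{-3}$. By the three properties above there is a unique $\rho(U)=O(\delta^2)$, continuous in $U$, for which
\[
\mathcal F(U)=F_v\bigl(S(\Lambda U),\rho(U)\bigr)
\]
vanishes at $\pi/2$. They also give $\|\mathcal F(U)-U_0\|_{C^1}=O(\delta^2)$ and
\[
\mathcal F(U)(-\pi/2)=\mathcal F(U)(-\pi/2)+\mathcal F(U)(\pi/2)=O(1/v)=O(\delta^3).
\]
For small $\delta$, therefore, $\mathcal F$ maps $\mathcal C$ continuously into itself. Its image is bounded in $W^{2,\infty}$ and hence precompact in $C^1$. Schauder's theorem gives a fixed point $U$, which solves (\ref{eq:fix}) and is not constant. The kernels $M_v=\Lambda M^{\rho(U)}$ are uniformly bounded because $\Lambda$ does not depend on $v$. Finally $\kappa\le\int|y||M_v|\,dy/v\to0$. \qed
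\end{appendix}

\begin{thebibliography}{99}
\bibitem{Cross} M.~C. Cross and P.~C. Hohenberg, Pattern formation outside of equilibrium, Rev. Mod. Phys. 65 (1993) 851--1112.
\bibitem{Coombes} S.~Coombes, Waves, bumps, and patterns in neural field theories, Biol. Cybern. 93 (2005) 91--108.
\bibitem{HBW} A.~Hutt, M.~Bestehorn and T.~Wennekers, Pattern formation in intracortical neuronal fields, Network: Comput. Neural Syst. 14 (2003) 351--368.
\bibitem{AtayHutt} F.~M. Atay and A.~Hutt, Stability and bifurcations in neural fields with finite propagation speed and general connectivity, SIAM J. Appl. Math. 65 (2005) 644--666.
\bibitem{HuttAtay} A.~Hutt and F.~M. Atay, Analysis of nonlocal neural fields for both general and gamma-distributed connectivities, Physica D 203 (2005) 30--54.
\bibitem{Hutt} A.~Hutt, Local excitation-lateral inhibition interaction yields wave instabilities in spatial systems involving finite propagation delay, arXiv:nlin/0610037 (2006).
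\bibitem{Venkov} N.~A. Venkov, S.~Coombes and P.~C. Matthews, Dynamic instabilities in scalar neural field equations with space-dependent delays, Physica D 232 (2007) 1--15.
\bibitem{vanGils} S.~A. van Gils, S.~G. Janssens, Yu.~A. Kuznetsov and S.~Visser, On local bifurcations in neural field models with transmission delays, J. Math. Biol. 66 (2013) 837--887.
\bibitem{Spek} L.~Spek, M.~Polner, K.~Dijkstra and S.~A. van Gils, Dynamics of delayed neural field models in two-dimensional spatial domains, arXiv:2009.08362 (2020).
\bibitem{Veltz} R.~Veltz and O.~Faugeras, Stability of the stationary solutions of neural field equations with propagation delays, J. Math. Neurosci. 1 (2011) 1.
\bibitem{Kao} C.-Y. Kao, C.-W. Shih and C.-H. Wu, Absolute stability and synchronization in neural field models with transmission delays, Physica D 328--329 (2016) 21--33.
\bibitem{CG} M.~A. Cohen and S.~Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, IEEE Trans. Syst. Man Cybern. 13 (1983) 815--826.
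\bibitem{Hopfield} J.~J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, Proc. Natl. Acad. Sci. USA 81 (1984) 3088--3092.
\bibitem{MW} C.~M. Marcus and R.~M. Westervelt, Stability of analog neural networks with delay, Phys. Rev. A 39 (1989) 347--359.
\bibitem{YMW} H.~Ye, A.~N. Michel and K.~Wang, Global stability and local stability of Hopfield neural networks with delays, Phys. Rev. E 50 (1994) 4206--4213.
\bibitem{Popov} V.~M. Popov, Absolute stability of nonlinear systems of automatic control, Autom. Remote Control 22 (1962) 857--875.
\bibitem{ZF} G.~Zames and P.~L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89--108.
\bibitem{Schoenberg} I.~J. Schoenberg, Metric spaces and completely monotone functions, Ann. of Math. 39 (1938) 811--841.
\bibitem{GS} T.~Gallay and S.~Slijep\v{c}evi\'c, Distribution of energy and convergence to equilibria in extended dissipative systems, arXiv:1212.1573 (2012).
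\end{thebibliography}

\end{document}
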